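# An All-or-Nothing Law for the Zeros of the Hypervolume Indicator Gradient Field on Smooth Tri-objective Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for the hypervolume indicator move a set of μ points until the gradient is small. The zeros of the gradient field are described by one local balance condition per point. With three objectives it has been unclear what these conditions imply for the approximation of the Pareto front as a whole.

This paper gives an answer for sets that lie on a tri-objective front, on every connected $C^2$ piece of the front with positive normals. The approximation error on a compact region is bounded by the error on an arbitrary subset of positive area plus the norm of the tangential gradient, up to a factor independent of μ. If the front is regular up to the boundary of the reference space, the same bound holds for the total missing hypervolume. No convexity is assumed. Consequently, a convergent sequence of zeros either fills the whole piece or collapses on it to dimension at most $2-\alpha$, for an absolute constant $\alpha>0$. On regular fronts the bound yields a stopping criterion that guarantees the optimal order $\mu^{-1/2}$ for the missing hypervolume. Both alternatives occur: the linear front carries zeros that fill it, and at least $3\cdot2^{\mu-2}$ strict local maxima of each size $\mu\ge2$ that miss more than half of its hypervolume.

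**Keywords:** Set Oriented Optimization, Hypervolume Indicator, Gradient Field, Error Bounds, Stopping Criteria, Unique Continuation.

## 1 Introduction

The hypervolume indicator turns the approximation of a Pareto front into the maximization of a single function of μ points. Emmerich and Deutz [1] showed that its partial derivatives are the sizes of the faces of the dominated region. They derived equations for the zeros of the gradient field and expected two uses for them: stopping criteria that guarantee local optimality, and insight into how the points are distributed on the front.

For three objectives and a smooth front, the equations say that the areas of the three faces of each point are proportional to the components of the normal at that point. They prescribe neither the size of the faces nor their shape, and they do not say which points are neighbors. It is therefore conceivable that a zero resolves one part of the front very finely and leaves a large hole in another. This leads to the following research questions:

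- Does a small gradient carry good approximation from one part of a front to all other parts?
- Which subsets of a front can be limits of zeros?
- Can a stopping criterion based on the gradient guarantee global quality?

We address them for three objectives and approximation sets that lie on the front. The central result is an error bound. Let $h(q)$ be the additive error with which a set $Y$ approximates the point $q$ of the front. Let $\rho(Y)$ be the sum of the lengths of the tangential subgradients, and let $V$ be the hypervolume of the whole front. If the front is $C^2$ with positive normals up to the boundary of the reference space, then

$$V-H(Y)\;\le\;C\,|E|^{-\kappa}\Big(\int_E h\,dA+\rho(Y)\Big)$$

for every set $E$ of positive area in a fixed compact part of the interior of the front. The exponent κ is absolute, and $C$ depends neither on $Y$ nor on μ. A local version holds on each smooth piece of an arbitrary front.

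Section 3 sets up the framework. Section 4 shows that small errors propagate, and Section 5 shows that the error cannot concentrate on a small area. Section 6 combines the two facts into the error bound. Section 7 derives the all-or-nothing law and the stopping criterion, and constructs zeros of both kinds.

## 2 Related Work

The hypervolume indicator gradient was introduced by Emmerich, Deutz and Beume [2] and extended to any number of objectives in [1]. It underlies the ascent methods of Wang et al. [3] and Deist et al. [4]. The Hessian is studied in [5], and a nonsmooth variant with nondomination layers in [6]. Glasmachers [7] used gradients to compute optimized sets for benchmark fronts.

For two objectives, Auger et al. [8] turned the first-order conditions into a recurrence between consecutive points and obtained the limit density of optimal sets. That argument depends on the linear order of the points. For three objectives, Auger, Bader and Brockhoff [9] gave first results on optimal sets, and Shang et al. [10] treated fronts made of lines and planes. For other point energies, uniform coverage is known for global minimizers [11]. Such proofs compare a configuration with one in which a point has been relocated, and this comparison is not available at a mere zero. We know of no earlier bound of the kind displayed above.

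The plan of the proof comes from elliptic equations. Bauman [12] and Fabes and Stroock [13] proved doubling and reverse Hölder inequalities for nonnegative solutions of adjoint equations. We prove the same two properties for the approximation error. Lemma 3 is an elementary planar variant of Serre's determinant inequality [14], and Lemma 4 is a standard argument from the theory of weights [15]. Both are proved here for completeness. The new part is the derivation of these properties from the balance of the faces, for any arrangement of the points and for holes of all sizes.

## 3 Formal Definition of the Gradient Field on a Pareto Front

### 3.1 Fronts and Approximation Sets

Three objectives are maximized, $\mathcal P$ is the Pareto front, and the reference point is $r=0$. Points are written $u=(u_1,u_2,u_3)$ or $(x,y,z)$. The unit vectors are $\mathbf e_k$, and $\mathbf 1=(1,1,1)$. The relation $u<p$ means strict inequality in all coordinates. The area of a set $E$ is $|E|$. The hypervolume indicator $H(Y)$ is the volume of $\bigcup_{p\in Y}[r,p]$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $Y$.

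**Definition 1.** A *smooth piece* is a connected, relatively open subset $S$ of $\mathcal P\cap(0,\infty)^3$ that is an embedded $C^2$ surface whose normal has three positive components everywhere.

The front is *regular* if $\mathcal P\cap[0,\infty)^3=\{u\ge0:g(u)=0\}$, where $g$ is $C^2$ with positive partial derivatives on a neighborhood of $[0,\infty)^3$, $g(0)<0$, and $\Omega=\{u\ge0:g(u)\le0\}$ is bounded. In this case $S$ denotes the smooth piece $\mathcal P\cap(0,\infty)^3$, $V$ is the volume of Ω, and $G(Y)=V-H(Y)$ is the *gap* of $Y$.

For instance, the simplex $x+y+z=1$ is regular. The open octant of a sphere is a smooth piece, and it becomes a regular front when the reference point is moved to the interior of the dominated region.

**Definition 2.** An approximation set $Y$ is *proper* if it is a nonempty finite subset of $\mathcal P\cap(0,\infty)^3$ at which all partial derivatives of $H$ exist. Its *error* at $q\in\mathcal P$ is

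$$h(q)=\min_{p\in Y}\max_k\,(q_k-p_k).$$

The maximum of $h$ is the additive ε-indicator [16]. The function $h$ is nonnegative, 1-Lipschitz in the maximum norm, and at most the distance to $Y$.

A point $u$ is called *free* if no $p\in Y$ satisfies $u<p$. The free points form a closed set, and a point stays free when its coordinates are increased. The point $q-\tau\mathbf 1$ is free exactly when $\tau\le h(q)$.

### 3.2 Faces and Residuals

The *$k$-face* of $p\in Y$ is $F_k(p)=\{u\in[r,p]:u_k=p_k,\ u\text{ is free}\}$. Put $A_k(p)=\partial H/\partial p_k$, and let $A(p)$ be the vector of these three numbers. The following facts are essentially Theorem 1 and Proposition 4 of [1].

**Proposition 1.** *If all partial derivatives exist, then $A_k(p)=|F_k(p)|$, and the projections of the $k$-faces along $\mathbf e_k$ overlap only in null sets. If a line parallel to $\mathbf e_k$ contains a non-free point of the reference space, then its lowest free point lies on a $k$-face.*

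*Proof.* The right derivative in $p_k$ is $|F_k(p)|$. The left derivative is the area of the part of $F_k(p)$ that lies in no other $k$-face. Hence coplanar faces overlap in null sets. If $p_k>p'_k$, then a point of $F_k(p')$ is free and so cannot project into the interior of the projection of $[r,p]$. Finally, the non-free points of the line through $u$ are those whose $k$-th coordinate is less than $\max\{p_k:p\in Y,\ p_l>u_l\text{ for }l\ne k\}$. □

**Definition 3.** Let $S$ be a smooth piece. The *residual* $\rho(p)$ of $p\in Y\cap S$ is the length of the component of $A(p)$ tangent to $S$. We put $\rho(Y)=\sum_{p\in Y\cap S}\rho(p)$ and call $Y$ a *zero* if $\rho(Y)=0$.

No balance condition is imposed on points outside $S$. The next proposition links the residual to the gradient field in the decision space. By the chain rule [1], the subgradient at a decision vector $\mathbf x^{(i)}$ with image $p$ is $\nabla_i=A(p)^\top\mathbf f'(\mathbf x^{(i)})$.

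**Proposition 2.** *Let $\mathbf f:\mathbb R^d\to\mathbb R^3$ be continuously differentiable. Let the images of $\mathbf x^{(1)},\dots,\mathbf x^{(\mu)}$ be distinct, mutually non-dominated and positive, and let the partial derivatives of $H$ exist at the set $Y$ of these images.*

1. *If $Y\subset\mathcal P$ and the second largest singular value of every $\mathbf f'(\mathbf x^{(i)})$ is at least $\beta>0$, then $\rho(Y)\le\beta^{-1}\sum_i\|\nabla_i\|$.*
2. *If the objectives are concave and all $\nabla_i$ vanish, then $Y\subset\mathcal P$ and $\rho(Y)=0$.*

*Proof.* Let $p=\mathbf f(\mathbf x^{(i)})\in S$. No attainable point near $p$ lies above $S$, so the normal at $p$ is in the left kernel of the Jacobian. This gives $\|\nabla_i\|\ge\beta\rho(p)$.

In the second case $A(p)$ is positive for every $p\in Y$, because $p$ is non-dominated, and $\mathbf x^{(i)}$ maximizes the concave function $A(p)\cdot\mathbf f$. Hence $p\in\mathcal P$, and $A(p)$ is normal to $S$ if $p\in S$. □

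Two further pieces of notation will be used. The measure $\sigma_k$ on $S$ is the area of the projection along $\mathbf e_k$. For $q\in S$, the *$k$-segment* of $q$ is the free part of the ray from $q$ in direction $-\mathbf e_k$ within the reference space, and $\lambda_k(q)$ is its length.

### 3.3 Patches

After scaling the objectives and magnifying, a smooth piece looks like the plane $\Pi=\{x+y+z=0\}$. The estimates are first proved in this situation.

**Definition 4.** Let $L\ge100$ and $0<\eta\le1/100$. An *$(L,\eta)$-patch* consists of a surface $S$, a reference point $r\le-L\mathbf 1$ and a nonempty finite set $Y$ of points $p>r$ with the following properties.

1. $S$ is a graph $z=-\varphi(x,y)$ over $[-L,L]^2$. The function $\varphi-x-y$ and its partial derivatives of order one and two are continuous and bounded by η in absolute value.
2. All points of $S$ are free, and all points of $Y\cap[-L,L]^3$ lie on $S$.
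3. All partial derivatives of $H$ exist at $Y$.

In a patch, ρ denotes the sum of the residuals of the points of $Y\cap[-L,L]^3$. The *depth* of a point is $\operatorname{dep}(u)=-\varphi(u_1,u_2)-u_3$.

We project along $\mathbf 1$ by $Pu=(u_3-u_1,\,u_3-u_2)$ and use $P$ to identify Π with $\mathbb R^2$. A point $u$ *lies over* $N$ if $Pu\in N$. Put $B_a=[-a,a]^2$. On $S$ the map $P$ is bi-Lipschitz, and its image contains $B_{L/10}$. We thus regard $h$ as a function on the plane, with an absolute Lipschitz constant. The map $u\mapsto(Pu,u_3)$ preserves volume, and therefore

$$\int_N h=\operatorname{vol}\{q-\tau\mathbf 1\text{ free}:\ q\in S,\ Pq\in N,\ \tau\ge0\}.\tag{1}$$

**Lemma 1.** *In a patch, let $u\in[-L/10,L/10]^3$ have nonnegative depth.*

1. *If $p\in Y$ and $p\ge u$, then $p\in S$ and $\|p-u\|_\infty\le2\operatorname{dep}(u)$.*
2. *If $u$ is free, then $\operatorname{dep}(u)\le4h(Pu)$.*

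*Proof.* The ray from $u$ in direction $\mathbf e_k$ crosses $S$ within distance $2\operatorname{dep}(u)$. A point just beyond the crossing strictly dominates a point of $S$, so it cannot be $\le p$. This gives the bound in the first claim, and hence $p\in[-L,L]^3$ and $p\in S$. For the second claim write $u=q-\tau\mathbf 1$ with $q\in S$. Then $\operatorname{dep}(u)\le4\tau\le4h(q)$. □

## 4 Propagation of Small Errors

For a patch put $\Delta=\int_{B_1}h+\rho$.

**Definition 5.** An open subset $O$ of the plane is *controlled* if for every compact $N\subset O$ there are $L,\eta,c,C$ such that $\int_Nh\le C\Delta$ in every $(L,\eta)$-patch with $\Delta\le c$.

The interior of $B_1$ is controlled. A patch remains a patch when $L$ is decreased or η is increased within the permitted range. Hence unions of controlled sets are controlled.

### 4.1 Sweeping a Triangle

As in a dimension sweep algorithm, we move a plane $z=t$ through the patch and record the free area below the front. The 3-faces passed by the plane increase this area, while the motion of the front decreases it. The balance condition lets us replace the 3-faces by side faces, after which the two effects nearly cancel.

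**Lemma 2.** *Let a controlled set contain a closed segment $I\subset\Pi$ on which one of the three coordinates is constant. Then the interiors of both equilateral triangles in Π with side $I$ are controlled.*

*Proof.* **Step 1: Reduction to cross-sections.** Permuting the coordinates, translating along Π and dilating turn patches with large $L$ and small η into patches of the same kind. So we may assume $I=\{(x,-x,0):|x|\le1\}$. All we need about Δ is that $\int_Nh+\rho\le C\Delta$ for a compact neighborhood $N$ of $I$.

The *upper* triangle is given by $x,y\ge-1$, $z\ge0$, and the *lower* triangle by $x,y\le1$, $z\le0$. Fix a compact set $N'$ in the interior of one of them. Choose $0<\gamma\le1/100$ such that the $100\gamma$-neighborhoods of $I$ and of $N'$ in Π lie in $N$ and in the triangle, respectively. Let $L$ be large, $\eta\le\gamma/2$ small, and Δ small. Constants may depend on $I$, $N$ and γ.

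Put $R=[-1,2]^2$ for the upper triangle and $R=[-2,1]^2$ for the lower one. Let $\Gamma_s$ be the set of free points $(x,y,s)$ of nonnegative depth with $(x,y)\in R$, and let $D(s)=|\Gamma_s|$. Call a point *deep* if its depth is at least $\gamma/2$. We use two observations.

(i) *For $|s|\le\gamma$ the set $\Gamma_s$ has no deep point, and $\int_{-\gamma}^{\gamma}D\le C\Delta$.* At these levels, all points of $\Gamma_s$ of depth at most $\gamma/2$ lie within $10\gamma$ of $I$. A deep point could be moved towards the upper right corner of $R$ until its depth is $\gamma/2$. Lemma 1 and the Lipschitz property would then give $\int_Nh\ge c\gamma^3$, which is false for small Δ. The integral bound now follows from (1).

(ii) *If $\Gamma_s$ has a deep point at distance at least γ from the upper and right sides of $R$, then $D(s)\ge\gamma^2/25$.* Indeed, the square of side $\gamma/5$ with this lower left corner lies in $\Gamma_s$.

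We will prove

$$D(t)\le C\Delta\tag{2}$$

for $\gamma\le t\le2-4\gamma$ in the upper case, and for $-2+4\gamma\le t\le0$ in the lower case. This suffices. For $q\in S$ over $N'$ and $0\le\tau\le\gamma/4$, the point $q-\tau\mathbf 1$ has its level in this range, and its first two coordinates lie in $R$ at distance at least γ from the sides. For $\tau=\gamma/4$ the point is deep, so by (ii) and (2) it is not free. Thus $h<\gamma/4$ on $N'$, and (1) and (2) give $\int_{N'}h\le C\Delta$.

**Step 2: Bookkeeping.** Let $\chi(x,y)\in[0,1]$ be a Lipschitz function that is 0 for $y-x\le-\gamma$ and 1 for $y-x\ge\gamma$. Define Lipschitz weights by

$$(w_1,w_2)=\Big(\frac{\chi}{\varphi_x},\frac{1-\chi}{\varphi_y}\Big)\ \text{ (upper case)},\qquad (w_1,w_2)=\Big(\frac{1-\chi}{\varphi_x},\frac{\chi}{\varphi_y}\Big)\ \text{ (lower case)}.$$

The vector $(w_1,w_2,-1)$ is tangent to $S$. Hence for $p\in Y\cap S$

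$$|A_3(p)-w_1(p)A_1(p)-w_2(p)A_2(p)|\le2\rho(p).\tag{3}$$

Let $S_s$ be the curve $S\cap(R\times\{s\})$. The area of $\{(x,y)\in R:\varphi>-s\}$ grows with $s$ at the rate

$$\ell(s)=\int_{S_s}\frac{|dy|}{\varphi_x}=\int_{S_s}w_1\,|dy|+\int_{S_s}w_2\,|dx|,\tag{4}$$

because $|dy|/\varphi_x=|dx|/\varphi_y$ along the curve. Points of negative depth are free. Up to a null set, the part of $R$ that becomes free between two levels consists of the 3-faces between them. So for $s\le t$

$$\sum_{p\in Y:\ s<p_3\le t}|F_3(p)\cap(R\times\mathbb R)|=\int_s^t\ell+D(t)-D(s).\tag{5}$$

**Step 3: The upper triangle.** Let $\gamma\le t\le2-4\gamma$, and suppose for the moment that

$$\Gamma_s\text{ has no deep point for }-\gamma\le s<t.\tag{6}$$

Let $\psi(z)$ be 0 for $z\le0$, 1 for $z\ge\gamma$, and linear in between. Put $Y_t=\{p\in Y:p_1,p_2>-1,\ 0<p_3\le t\}$. These points lie on $S$ by Lemma 1. Averaging (5) over $s\in[0,\gamma]$ gives

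$$D(t)\le\frac1\gamma\int_0^\gamma D+\sum_{p\in Y_t}\psi(p_3)A_3(p)-\int_0^t\psi\ell.\tag{7}$$

Let $p\in Y_t$ with $w_1(p)>0$. Then $p_2-p_1>-\gamma$ and $p_1+p_2\ge-2+3\gamma$, so $p_2>-1+\gamma$. Consider a point $u=(p_1,y,s)\in F_1(p)$ with $s<t$. If $s\le-\gamma$, then $(p_1,p_2,-\gamma)$ is free and deep. If $s>-\gamma$ and $y<-1$, then $(p_1,-1,s)$ is free and deep. Both cases contradict (6).

Hence $s>-\gamma$ and $u\in\Gamma_s$. The segment from $u$ to the point $q=u+\lambda\mathbf e_1\in S_s$ also lies in $\Gamma_s$. By Lemma 1 we have $\|p-q\|\le C\lambda$, and so

$$\psi(p_3)w_1(p)\le\psi(s)w_1(q)+C\lambda.$$

Integrate this over $(y,s)$ and sum over $p$. By Proposition 1 almost every pair $(y,s)$ occurs at most once. Therefore

$$\sum_{p\in Y_t}\psi(p_3)w_1(p)A_1(p)\le\int_0^t\psi(s)\int_{S_s}w_1\,|dy|\,ds+C\int_{-\gamma}^tD.$$

The same holds with $x$ and $y$ exchanged. Insert both bounds into (7), using (3) and (4). The terms $\int\psi\ell$ cancel, and we obtain

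$$D(t)\le C\int_{-\gamma}^tD+2\rho.$$

By (i) and Gronwall's inequality, (2) holds as long as (6) does.

Let $t^*$ be the largest $t\le2-4\gamma$ that satisfies (6). By (i), $t^*\ge\gamma$. All points of $\Gamma_{t^*}$ have $x,y\le1$. So (2) and (ii) show that $\Gamma_{t^*}$ has no deep point when Δ is small. At levels slightly above $t^*$ the free part of $R$ is the same and the depths are smaller. Hence $t^*=2-4\gamma$.

**Step 4: The lower triangle.** Let $-2+4\gamma\le t\le0$. Now let $\psi(z)$ be 1 for $z\le0$, 0 for $z\ge\gamma$, and linear in between. Put $Y_t=\{p\in Y\cap S:(p_1,p_2)\in R,\ t<p_3<\gamma\}$.

By (i), the points $(-2,1,\gamma)$ and $(1,-2,\gamma)$ are not free. Thus $F_3(p)\subset R\times\mathbb R$ for all $p\in Y_t$. Apply (5) to the levels $t\le s$ and average over $s\in[0,\gamma]$:

$$D(t)\le\frac1\gamma\int_0^\gamma D+\int_t^\gamma\psi\ell-\sum_{p\in Y_t}\psi(p_3)A_3(p).\tag{8}$$

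Let $t<s<\gamma$ and $q=(x,y,s)\in S_s$ with $w_1(q)>0$. Then $y-x<\gamma$ and $x+y\le2-3\gamma$, so $y<1-\gamma$. Also $x\ge-1-2\gamma$. Let λ be the length of the part of $\Gamma_s$ on the line through $q$ parallel to $\mathbf e_1$. We claim that

$$\psi(s)w_1(q)\le\sum_{p\in Y_t:\ (p_1,y,s)\in F_1(p)}\psi(p_3)w_1(p)+C\lambda.$$

This is clear if $\lambda\ge\gamma/4$. Otherwise $u=q-\lambda\mathbf e_1$ is the lowest free point of its line, so it lies on a face $F_1(p)$. Lemma 1 gives $p\in S$ and $\|p-u\|_\infty\le4\lambda<\gamma$. Hence $(p_1,p_2)\in R$ and $p_3>t$. So either $p\in Y_t$ or $\psi(p_3)=0$, and the claim follows from the Lipschitz property of $\psi w_1$.

Integrate the claim over $(y,s)$, and do the same with $x$ and $y$ exchanged. Together with (3), (4) and (8) this gives

$$D(t)\le C\int_t^\gamma D+2\rho.$$

Observation (i) and Gronwall's inequality yield (2). □

### 4.2 Chaining the Triangles

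**Proposition 3.** *The whole plane is controlled.*

*Proof.* Let $O$ be the union of all controlled sets. It contains an open equilateral triangle $T$ with one coordinate constant on each side. Apply Lemma 2 to segments in $T$ that are parallel to a side and converge to it. This shows that $O$ contains the open rhombus formed by $T$ and its mirror image in that side.

By repeated reflection, $O$ contains the whole plane except possibly the vertices of the triangular tiling generated by $T$. Starting from a suitable smaller triangle in $O$ covers any given vertex as well. □

## 5 A Bound on the Concentration of the Error

Proposition 3 leaves open that almost all of the error sits on a tiny area. To exclude this we bound $\int h^2$. The three kinds of faces define three flows from the front to the approximation set. By the balance condition they have nearly the same sources and sinks, but inside each hole they must cross.

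### 5.1 A Determinant Inequality

**Lemma 3.** *Let $a,b$ be smooth, compactly supported vector fields on $\mathbb R^2$ with $a_1\ge0$ and $b_2\ge0$. Then*

$$\int\det(a,b)\le3\,\|\operatorname{div}a\|_1\,\|\operatorname{div}b\|_1.$$

*Proof.* Define

$$\Psi(\xi)=\int_{-\infty}^{\xi_1}\!\int_{-\infty}^{\xi_2}\operatorname{div}a\;dt_2\,dt_1,\qquad \Phi(\xi)=\int_{-\infty}^{\xi_2}a_1(\xi_1,t)\,dt-\Psi(\xi).$$

Then $\partial_1\Phi=-a_2$ and $\partial_2\Phi=a_1-\partial_2\Psi$, so

$$\int\det(a,b)=-\int\Phi\operatorname{div}b+\int b_2\,\partial_2\Psi.$$

The flux of a field through a line is the integral of its divergence over a half-plane. Since $a_1\ge0$, this gives $|\Phi|\le2\|\operatorname{div}a\|_1$. Since $b_2\ge0$, it gives $\int|b_2|\,d\xi_1\le\|\operatorname{div}b\|_1$ for every $\xi_2$. Finally, $|\partial_2\Psi(\xi)|\le\int|\operatorname{div}a(t,\xi_2)|\,dt$. These three bounds prove the lemma. □

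### 5.2 The Three Flows

**Proposition 4.** *There is an absolute constant $C$ such that every patch with $h\le1/100$ on $B_6$ satisfies*

$$\int_{B_3}h^2\le C\Big(\int_{B_6}h+\rho\Big)^2.$$

*Proof.* Indices are taken modulo 3. By Lemma 1, free points over $B_6$ near $S$ have depth at most $1/25$. So for $q\in S$ over $B_5$ we have $\lambda_k(q)<1/20$, and the $k$-segment of $q$ ends at a point $u$ of some face $F_k(p)$ with $p\in S$.

The *$k$-path* of $q$ has three legs. It runs from $q$ to $u$ in direction $-\mathbf e_k$, then within the face in direction $\mathbf e_{k+1}$, and finally along an edge of the face in direction $\mathbf e_{k+2}$ to $p$. By Lemma 1 its length is at most $9\lambda_k(q)$, so it lies over $B_6$.

The same depth bound shows that the faces of a point $p\in Y\cap S$ over $B_4$ lie within distance $1/20$ of $p$ in the maximum norm. By Proposition 1, the starting points of the $k$-paths that end at such a $p$ have $\sigma_k$-measure $A_k(p)$.

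Define measures $m_{kj}$ on the plane as follows. The value $m_{kj}(N)$ is the length over $N$ of the leg parallel to $\mathbf e_j$, integrated over all $k$-paths with respect to $\sigma_k$. These measures have four properties.

1. On $B_4$, the measure $m_{kk}$ has density $h$. This follows from (1), since the first legs fill the free region below $S$.
2. The measure $m_{k,k+1}$ has bounded density. It is supported in the compact set $P(F_k)$, where $F_k$ is the union of all $k$-faces.
3. We have $m_{k+1,k}(P(F_k))=0$. Indeed, $P$ is injective on the union of all faces, because a free point cannot lie strictly below a point of a face. The legs counted by $m_{k+1,k}$ lie on faces and are parallel to $\mathbf e_k$, so each meets $F_k$ in finitely many points.
4. The total mass of each measure is at most $9\int\lambda_k\,d\sigma_k\le9\int_{B_6}h$, where the first integral is taken over the starting points.

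Put $v_j=P\mathbf e_j$, that is, $v_1=(-1,0)$, $v_2=(0,-1)$ and $v_3=(1,1)$. Then $\det(v_j,v_{j+1})=1$. The $k$-th flow is the vector measure

$$J_k=-v_k\,m_{kk}+v_{k+1}\,m_{k,k+1}+v_{k+2}\,m_{k,k+2}.$$

Let $n=(\varphi_x,\varphi_y,1)$, regarded as a $C^1$ function on the plane. Then $\sigma_k=n_k\sigma_3$. For a $C^1$ function $f$ supported in $B_4$, integration along the paths gives

$$\int\nabla f\cdot dJ_k=\sum_{p\in Y\cap S}f(Pp)A_k(p)-\int_Sf(Pq)\,n_k\,d\sigma_3(q).\tag{9}$$

Take a smooth cutoff $0\le\zeta\le1$ that equals 1 on $B_3$ and is supported in $B_4$, and put $\hat J_k=(\zeta/n_k)J_k$. Apply (9) to $f\zeta/n_k$. The last term then no longer depends on $k$. Moreover $|A_k(p)/n_k-A_3(p)|\le2\rho(p)$. With property 4 it follows that, for $k=1,2$, the divergence of $\hat J_k-\hat J_3$ is a measure of total variation at most

$$2\rho+\int\|\nabla(\zeta/n_k)\|\,d|J_k|+\int\|\nabla\zeta\|\,d|J_3|\le C\Big(\int_{B_6}h+\rho\Big).\tag{10}$$

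Convolve with a smooth probability density supported in a disc of radius ε. Write $\tilde J_k$ for the result of smoothing $\hat J_k$, and $\tilde m_{kj}\ge0$ for the result of smoothing $(\zeta/n_k)m_{kj}$. Put $a=\tilde J_1-\tilde J_3$ and $b=\tilde J_2-\tilde J_3$. Their divergences obey the bound (10). Furthermore

$$a_1=\tilde m_{11}+\tilde m_{13}+\tilde m_{33}+\tilde m_{31}\ge0,\qquad b_2=\tilde m_{22}+\tilde m_{23}+\tilde m_{33}+\tilde m_{32}\ge0,$$

so Lemma 3 applies. We have $\det(a,b)=\sum_k\det(\tilde J_k,\tilde J_{k+1})$, where

$$\det(\tilde J_1,\tilde J_2)=\tilde m_{11}\tilde m_{22}+\tilde m_{11}\tilde m_{23}+\tilde m_{12}\tilde m_{23}+\tilde m_{13}\tilde m_{22}+\tilde m_{13}\tilde m_{21}-\tilde m_{12}\tilde m_{21}$$

and the other two terms arise by cyclic shifts.

Only the last product has a negative sign. By property 2, its integral is at most a constant, independent of ε, times the $m_{21}$-measure of the $2\varepsilon$-neighborhood of $P(F_1)$. By property 3 this tends to zero with ε. The cyclic shifts behave in the same way. By property 1, therefore,

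$$\liminf_{\varepsilon\to0}\int\det(a,b)\ge\int\frac{\zeta^2h^2}{n_1n_2}\ge\frac12\int_{B_3}h^2.$$

Lemma 3 and (10) complete the proof. □

The two estimates can now be merged.

**Proposition 5.** *There are absolute constants $L,\eta,C$ such that every $(L,\eta)$-patch satisfies*

$$\Big(\int_{B_3}h^2\Big)^{1/2}\le C\Big(\int_{B_1}h+\rho\Big).$$

*Proof.* Apply Proposition 3 to $B_7$. If $\Delta\le c$ for a small absolute $c$, then $\int_{B_7}h\le C\Delta$. The Lipschitz property then gives $h\le1/100$ on $B_6$, and Proposition 4 applies. If $\Delta>c$, the Lipschitz property alone gives $h\le\Delta+C\le C\Delta$ on $B_3$. □

## 6 The Error Bound

### 6.1 Smooth Pieces

For a square $Q$, let $3Q$ be the concentric square with three times the side length, and let $\operatorname{avg}_Q$ denote the mean over $Q$.

**Lemma 4.** *Let $\omega\ge0$ be integrable on $3Q_0$, let $C_0\ge1$, and suppose that every dyadic subsquare $Q$ of $Q_0$ satisfies*

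$$\big(\operatorname{avg}_{3Q}\omega^{3/2}\big)^{2/3}\le C_0\operatorname{avg}_Q\omega.\tag{11}$$

*Then $\int_{Q_0}\omega\le2(|Q_0|/|E|)^\kappa\int_E\omega$ for all measurable $E\subset Q_0$ of positive area, where $\kappa\ge1$ depends only on $C_0$.*

*Proof.* By Hölder's inequality and (11) we have $\int_{3Q}\omega\le9C_0\int_Q\omega$. For the same reason there is $\tau\in(0,1)$, depending only on $C_0$, such that $|Q\setminus E|\le\tau|Q|$ implies $\int_Q\omega\le2\int_{E\cap Q}\omega$. Call a square with $|Q\setminus E|\le\tau|Q|$ *full*. If $Q_0$ is full, we are done.

Otherwise let $E'$ be the union of the parents of the maximal full dyadic squares. Then $\int_{E'}\omega\le18C_0\int_E\omega$. By the Lebesgue density theorem, $E'$ contains almost all of $E$. The maximal squares among these parents are disjoint and not full, so $|E|\le(1-\tau)|E'|$.

Replace $E$ by $E'$ and repeat. The square $Q_0$ becomes full after at most $\log(|Q_0|/|E|)/\log\frac1{1-\tau}$ steps. □

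**Theorem 1.** *There is an absolute constant $\kappa\ge1$ with the following property. For every smooth piece $S$ of a tri-objective front and every compact $K\subset S$ there is a constant $C$ such that*

$$\int_Kh\,dA\le C\,|E|^{-\kappa}\Big(\int_Eh\,dA+\rho(Y)\Big)\tag{12}$$

*for all proper approximation sets $Y$, of any size, and all measurable $E\subset K$ of positive area.*

*Proof.* Fix $q_0\in S$, and scale the objectives so that the normal at $q_0$ is parallel to $\mathbf 1$. This changes areas, errors and residuals by bounded factors.

Take $L$ and η from Proposition 5. Let $Q_0$ be a small axis-parallel square centered at $Pq_0$. Let $Q\subset Q_0$ be a dyadic subsquare with side $2l$ and center $Pq$, where $q\in S$ is near $q_0$. If $Q_0$ is small enough, then for every such $Q$ and every proper $Y$ the map $u\mapsto(u-q)/l$ produces an $(L,\eta)$-patch. Here we use that $S$ is $C^2$, relatively open in $\mathcal P$, and contained in the interior of the reference space.

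Errors scale like lengths, and residuals scale like areas. So Proposition 5 gives

$$\big(\operatorname{avg}_{3Q}h^2\big)^{1/2}\le C\Big(\operatorname{avg}_Qh+\frac1l\sum_{p\in Y:\ \|p-q\|_\infty\le Ll}\rho(p)\Big)\tag{13}$$

with an absolute $C$. Define

$$\omega(\xi)=h(\xi)+\sum_{p\in Y\cap S}\frac{\rho(p)}{\|\xi-Pp\|}.$$

The right side of (13) is at most $C\operatorname{avg}_Q\omega$. Each function $\|\xi-\xi_0\|^{-1}$ satisfies (11) with an absolute constant. By Minkowski's inequality, ω therefore satisfies (11) with an absolute $C_0$.

The sum in ω has integral at most $C\rho(Y)$ over $Q_0$. Lemma 4 now yields an open neighborhood $U$ of $q_0$ in $S$ such that (12) holds with $U$ in place of $K$, for all $E\subset U$ and with an absolute κ.

Since $S$ is connected, $K$ can be covered by finitely many such neighborhoods with connected union. One of them contains a fixed fraction of $E$, which bounds the integral of $h$ over it. The bound passes from one neighborhood to an overlapping one when their intersection is used as the set $E$. Finitely many steps give (12). □

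### 6.2 The Boundary of the Reference Space

**Theorem 2.** *For every regular tri-objective front and every compact $K\subset S$ there is a constant $C$ such that*

$$V-H(Y)\le C\,|E|^{-\kappa}\Big(\int_Eh\,dA+\rho(Y)\Big)$$

*for all proper approximation sets $Y$ and all measurable $E\subset K$ of positive area.*

*Proof.* We show that a thin layer along the boundary holds only a small part of the gap. For each $k$ we have $G=\int_S\lambda_k\,d\sigma_k$.

Let $u$ be the end of the $k$-segment of $q\in S$. If $u_k>0$, then $u$ lies on a face $F_k(p)$, and we put $\pi^k(q)=p$. If $u_k=0$, we put $\pi^k(q)=u$. In both cases $\pi=\pi^k(q)$ satisfies

$$\pi_k=q_k-\lambda_k,\qquad\pi_l\ge q_l\ \ (l\ne k),\qquad\|\pi-q\|\le C\lambda_k.$$

The last bound holds because the partial derivatives of $g$ lie between positive constants on a box containing Ω.

For $\tau>0$ put $\psi(z)=\min(z,\tau)$ and consider the vector field

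$$W=\psi(z)\,(-x,\,-y,\,\beta),\qquad\beta=\frac{xg_x+yg_y}{g_z}.$$

It is tangent to $S$, its length on Ω is at most $C\tau$, and $W_k$ vanishes on the plane $u_k=0$. The flux of $W$ through $S$ is zero. So Proposition 1 gives

$$\sum_k\int_S\big(W_k(q)-W_k(\pi^k(q))\big)\,d\sigma_k=-\sum_{p\in Y}W(p)\cdot A(p)\le C\tau\rho(Y).\tag{14}$$

For $k=1,2$ the integrand is $\psi(\pi_3)\pi_k-\psi(q_3)q_k\ge-\tau\lambda_k$.

For $k=3$ put $\lambda'=\psi(q_3)-\psi(\pi_3)$. This is the length of the part of the 3-segment below level τ, so $\lambda'\le\min(\tau,\lambda_3)$. The function β is Lipschitz on Ω. On $S$ it satisfies $\beta\ge c(x+y)\ge c'-Cz$ with $c'>0$, because $S$ stays away from the origin. If $\lambda'>0$, then $q_3\le\tau+\lambda_3$. Hence the integrand is

$$\beta(q)\lambda'+\psi(\pi_3)\big(\beta(q)-\beta(\pi)\big)\ge c'\lambda'-C\tau\lambda_3.$$

By (14), the free part of Ω below level τ has volume at most $C\tau(G+\rho(Y))$, with $C$ independent of τ. The same holds for the other two coordinates. Fix τ so small that the three layers together contribute at most $(G+\rho(Y))/2$.

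Every remaining free point of Ω has the form $q-t\mathbf 1$, where $0\le t\le h(q)$ and $q$ lies in the compact set $K_\tau=\{q\in S:q\ge\tau\mathbf 1\}$. Thus $G\le C\int_{K_\tau}h\,dA+\rho(Y)$. Now apply Theorem 1 to $K\cup K_\tau$. □

## 7 Zeros of the Gradient Field

### 7.1 The All-or-Nothing Law

**Theorem 3.** *Let $S$ be a smooth piece of a tri-objective front. Let $Y_1,Y_2,\dots$ be proper approximation sets with $\rho(Y_n)\to0$ that converge in the Hausdorff metric to a compact set $Z$. Then exactly one of the following holds:*

1. *$Z$ contains all of $S$.*
2. *$Z\cap S$ has Hausdorff dimension at most $2-1/\kappa$.*

*On a regular front, the first case occurs if and only if $H(Y_n)\to V$.*

*Proof.* The error functions of the sets $Y_n$ converge uniformly to the error function $h_Z$ of $Z$. So $h_Z$ satisfies (12) with $\rho=0$.

Suppose that some $q\in S$ is not in $Z$. Then $h_Z(q)>0$. Otherwise some $p\in Z$ would satisfy $p\ge q$ and $p\ne q$. It would strictly dominate a point of $S$ near $q$, and so would a point of $Y_n$ for large $n$.

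Let $K\subset S$ be any compact neighborhood of $q$, so that $\int_Kh_Z\,dA>0$. Let $E_\varepsilon$ be the set of points of $K$ within distance ε of $Z$. On this set $h_Z\le\varepsilon$, so (12) gives $|E_\varepsilon|\le C\varepsilon^{1/\kappa}$, with $C$ now depending on $Z$. Hence every compact part of $Z$ in the interior of $K$ can be covered by $\mathcal O(\varepsilon^{1/\kappa-2})$ balls of radius ε. Exhausting $S$ by such sets $K$ proves the dimension bound.

On a regular front, $h_Z(q)>0$ keeps $G(Y_n)$ away from zero. If instead $S\subset Z$, then $h_Z=0$ on $S$, and Theorem 2 gives $G(Y_n)\to0$. □

In particular, zeros that become dense in a subset of positive area, however small, become dense in the whole smooth piece.

### 7.2 A Stopping Criterion

A suitable set $E$ can be read off from the approximation set itself.

**Corollary 1.** *Let the front be regular and let $K\subset S$ be compact. If a proper set $Y$ contains $M\ge1$ points of $K$ with mutual distances at least $\varepsilon\in(0,1]$, then*

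$$V-H(Y)\le C\,(M\varepsilon^2)^{-\kappa}\,\big(\varepsilon+\rho(Y)\big).$$

*In particular, if $|Y|=\mu$, $M\ge\theta\mu$, $\varepsilon=\theta\mu^{-1/2}$ and $\rho(Y)\le\mu^{-1/2}$ for a fixed $\theta\in(0,1]$, then $V-H(Y)=\mathcal O(\mu^{-1/2})$. This is within a constant factor of the smallest gap of any μ points on the front.*

*Proof.* Let $E$ be the union of the surface discs of radius $c\varepsilon$ around the $M$ points. For small $c$ these discs are disjoint and lie in a fixed compact subset of $S$. On $E$ we have $h\le\varepsilon$, so Theorem 2 gives the bound.

For the last claim, note that $h(q)\ge c\operatorname{dist}(q,Y)$ on a regular front. Balls of radius $c\mu^{-1/2}$ around μ points cover at most half of a fixed compact disc in $S$. Hence every set of μ points has gap at least $c\mu^{-1/2}$. □

The bound also gives a rate for ascent with normalized subgradients, as used in [3], as long as the set does not collapse.

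**Corollary 2.** *Let $Y(t)$ be an absolutely continuous path of μ-point sets on the piece $S$ of a regular front. For almost all $t$, let $H$ be totally differentiable at $Y(t)$, and let each point with nonzero residual move at unit speed along its tangential subgradient. Suppose that at every time $h\le\varepsilon$ on some subset of area at least $\theta>0$ of a fixed compact set $K\subset S$. Then*

$$G(Y(t))\le C\varepsilon+e^{-t/C}G(Y(0)),$$

*where $C$ depends only on the front, $K$ and θ.*

*Proof.* By Theorem 2, $dG/dt=-\rho(Y(t))\le\varepsilon-G/C$ for almost all $t$. □

*Remark 1.* We have not computed κ or $C$, and $C$ depends on the front. The corollaries therefore guarantee the order of the gap, not a numerical value.

### 7.3 Both Alternatives Occur

Consider the linear front $x+y+z=1$, for which $V=1/6$.

*Example 1.* Take all points $(i,j,l)/n$ with positive integers $i+j+l=n$. Up to null sets, each face is a square of side $1/n$, and different coplanar faces do not overlap. So all partial derivatives exist and equal $1/n^2$. These sets are zeros, and they fill the front as $n\to\infty$.

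The next theorem shows that the gradient alone cannot replace the separation test in Corollary 1.

**Theorem 4.** *For every $\mu\ge2$, the linear tri-objective front carries at least $3\cdot2^{\mu-2}$ proper sets of μ points that are strict local maxima of $H$ on the front and satisfy $H<V/2$. There is also a sequence of such local maxima that converges to a line segment.*

*Proof.* Put $s_0=0$ and $s_n=2/(3-s_{n-1}^2)$, so that $0<s_n<1$ for $n\ge1$. Let $k_1,k_2,\dots$ be a word over $\{1,2,3\}$ in which either all letters are equal or any two consecutive letters differ. Let $p^{(n)}$ have $k_n$-th coordinate $1-s_n$ and both other coordinates $s_n/2$. Define $Y_0=\emptyset$ and

$$Y_n=\{p^{(n)}\}\cup\big(s_nY_{n-1}+(1-s_n)\mathbf e_{k_n}\big).$$

We claim that within $Y_n$ the point $p^{(n)}$ is strictly smallest in coordinate $k_n$ and strictly largest in the other two. This holds if these two coordinates are below $1/2$ throughout $Y_{n-1}$. For a constant word, that follows by induction from $s_{n-1}/2<1/2$.

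For the other words, we show by induction that all coordinates in $Y_n$ are below $1/2$. The coordinates other than $k_n$ are at most $s_n/2$. Since $k_n\ne k_{n-1}$, coordinate $k_n$ is at most

$$1-s_n+\frac{s_ns_{n-1}}2=\frac12-\frac{(1-s_{n-1})^2}{2(3-s_{n-1}^2)}<\frac12.$$

This proves the claim.

Let $Y'$ be close to $Y_n$, and let $p$ be its point near $p^{(n)}$. Assume $k_n=3$ without loss of generality. By the claim, $H(Y')$ is the volume of $[r,p]$ plus the hypervolume of the other points for the reference point $(r_1,r_2,p_3)$. By induction, $H$ is a polynomial in the points and the reference point near $(Y_n,0)$. So $Y_n$ is proper.

We next show by induction that $Y_n$ is a strict local maximum with $H(Y_n)=s_n^2/12$. Let $Y'$ lie on the front and put $s=1-p_3$. The other points are the image of a set $Y''$ on the front, close to $Y_{n-1}$, under $u\mapsto su+(1-s)\mathbf e_3$. Therefore

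$$H(Y')=p_1p_2(1-s)+s^3H(Y'')\le\frac{s^2(1-s)}4+\frac{s^3s_{n-1}^2}{12}\le\frac{s_n^2}{12}<\frac V2.$$

The value $s_n^2/12$ is attained exactly when $p_1=p_2$, $Y''=Y_{n-1}$ and $s=s_n$.

For $n\ge2$, the point $p^{(n)}$ is the only point of $Y_n$ that is largest in two coordinates, and this identifies $k_n$. Hence $Y_\mu$ determines $k_2,\dots,k_\mu$, and there are $3\cdot2^{\mu-2}$ such sequences with distinct consecutive letters.

For the constant word $3,3,\dots$, the points of $Y_n$ have $x=y=t_j/2$, where $t_j=s_js_{j+1}\cdots s_n$. With $\delta_j=1-s_j$ the recursion reads

$$\frac1{\delta_{j+1}}=\frac1{\delta_j}+\frac{3-\delta_j}{2-\delta_j},$$

so $1/(2j+1)\le\delta_j\le1/j$. It follows that $t_j\le C\sqrt{j/n}$ and $t_{j+1}-t_j=t_{j+1}\delta_j\le C/\sqrt n$. Since $t_n\to1$, the sets $Y_n$ converge to the segment from $(0,0,1)$ to $(\tfrac12,\tfrac12,0)$. □

## 8 Conclusions and Outlook

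On a smooth piece of a tri-objective front, the equations for the zeros of the hypervolume indicator gradient field tie the approximation error in different regions together, uniformly in the number of points. A convergent sequence of zeros either fills the piece or collapses to a set of lower dimension. On regular fronts, a small gradient and a separation test on the points guarantee a gap of the optimal order. The test is needed, since already the linear front has exponentially many local maxima that miss more than half of the hypervolume.

Three questions remain open. First, Theorem 4 shows that the dimension bound in Theorem 3 cannot be lowered below 1, and we do not know whether 1 is the correct value. Second, useful numerical constants would turn Corollary 1 into a practical certificate. Third, the proof does not cover four or more objectives. There, a facet of a simplex supports an oppositely oriented simplex of only half the size, so the chaining of Section 4.2 breaks down. Whether the all-or-nothing law itself persists is unknown.
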